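# Horizon-Free Learning of When-to-Treat Policies with Bounded Local Advantages and Unknown Date-Specific Propensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning when to start a single treatment from $n$ observational trajectories with $T$ decision dates. We assume sequential ignorability, per-date treatment probabilities of order $1/T$, and that a one-date delay changes the conditional mean of a bounded outcome by at most $L/T$. Each date has its own unknown propensity function, so for $T\gg n$ neither the rescaled propensities nor the outcome regressions can be estimated consistently. If the propensities are linear in $k$ known features, regret $\varepsilon$ is nevertheless attainable with $\tilde O\big(\min\{T,L/\varepsilon\}(1+d)(1+kL\varepsilon)/\varepsilon^2\big)$ trajectories, where $d$ is a scale-sensitive dimension of the policy class. For $kL\varepsilon\le1$ and every nontrivial policy class, this matches a lower bound for known propensities, up to logarithms and a constant change of scale in $d$. For general propensity classes, and in the worst case over covariate laws, a nontrivial policy class is learnable with a sample size independent of $T$ if and only if both classes have bounded dimension at every scale.

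## 1 Introduction

Doubly robust methods are now the standard way to learn treatment rules from observational data (Dudík et al., 2014; Athey and Wager, 2021). Nie, Brunskill and Wager (2021) extended them to the question of when to start a treatment, and proved regret bounds that need no Markov assumption.

These guarantees deteriorate as subjects are monitored more often. When monthly records are replaced by hourly ones, the clinical question barely changes, but two difficulties appear. Almost nobody starts treatment on exactly the date that a candidate policy prescribes. And most dates see no treatment starts at all, so their propensity functions cannot be estimated. With no outcome model either, double robustness has no consistent nuisance estimate to rely on.

In this paper, we show that neither difficulty prevents learning, provided that short delays have small expected effects. Suppose that a one-date delay changes the conditional mean outcome by at most $L/T$, and define the effective horizon $T_\varepsilon=\min\{T,L/\varepsilon\}$. For one treatment, under the ignorability and overlap conditions of Nie et al., we prove three results.

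1. **A near-minimax sample size for every policy class.** Suppose each date has its own linear propensity model with $k$ coefficients. Then $\tilde O(T_\varepsilon(1+d)(1+kL\varepsilon)/\varepsilon^2)$ trajectories suffice for regret $\varepsilon$. Order $T_\varepsilon d/\varepsilon^2$ are needed even with known propensities. Here $d$ is a dimension of the policy class, taken at scales that differ by a constant in the two bounds. When $kL\varepsilon\le1$, the $kT$ unknown coefficients therefore cost at most logarithmic factors, however large $T$ is.
2. **The cost of larger propensity models.** For small $\varepsilon$, the factor $kL\varepsilon$ is necessary up to subpolynomial terms, already for a class of two policies.
3. **A characterization.** Suppose each date's propensity is chosen freely from an arbitrary class. In the worst case over covariate laws, a nontrivial policy class can be learned uniformly in $T$ exactly when both classes have bounded dimension at every scale.

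Our approach builds on the advantage decomposition of Nie et al. We use it to replace a policy's start date with a short grace period that is measured in cumulative hazard instead of calendar time. The resulting weights never divide by the probability of starting on a given date, and estimation errors from different dates cancel. Earlier work is discussed in Section 3, after the method.

## 2 Policy Learning with Many Decision Dates

### 2.1 Setup and Notation

We observe $n$ independent and identically distributed subjects over $T\ge2$ dates. A subject has states $S_1,S_2,\ldots$, a start date $D\in\{1,\ldots,T+1\}$, and an outcome $Y\in[0,1]$. The value $D=T+1$ means never treated. States after date $D$ are not used. Write
$$e_t=\mathbb P[D=t\mid S_{1:t},D\ge t],\qquad \mu_t=\mathbb E[Y\mid S_{1:t},D=t],$$
with $S_{1:T+1}=S_{1:T}$. Let $\mathbb E_0$ denote expectation over the state path under the never-treat policy.

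**Assumption 1 (Identification).** Potential outcomes are consistent and treatment is sequentially ignorable (Robins, 1986).

A policy is a stopping time $\tau\in\{1,\ldots,T+1\}$ of the untreated path. Its value is $V(\tau)=\mathbb E_0[\mu_\tau]$. A learner returns $\hat\tau$ in a given class $\Pi$. It *achieves regret $\varepsilon$* if $\sup_{\tau\in\Pi}V(\tau)-\mathbb E[V(\hat\tau)]\le\varepsilon$ under every law in the model. We take $0<\varepsilon<1$.

**Assumption 2 (Overlap).** For known constants $0<\eta<\eta_0<1$, we have $\eta/T\le e_t\le\eta_0/T$ for all $t\le T$.

In particular, the probability of remaining untreated along any path is at least $(1-1/T)^T\ge1/4$.

The local advantage of starting now instead of at the next date is $\delta_t=\mu_t-\mathbb E_0[\mu_{t+1}\mid S_{1:t}]$.

**Assumption 3 (Bounded local advantages).** For a known $L\in[1,T]$, we have $|\delta_t|\le L/T$ for all $t\le T$.

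With $L=T$ this is no restriction. With $L$ fixed, it bounds the expected effect of delay per unit of time. At $t=T$ it compares a last-date start with never starting. It allows $\mu_t$ to jump when new information arrives, and imposes no smoothness in the state. Telescoping gives $V(\tau)-V(T+1)=\mathbb E_0\sum_{t=\tau}^T\delta_t$, and hence
$$|V(\tau)-V(\tau')|\le (L/T)\,\mathbb E_0|\tau-\tau'|.\tag{1}$$

**Assumption 4 (Date-specific linear propensities).** For known features $x_t=x_t(S_{1:t})\in\mathbb R^k$ and unknown $\beta_1,\ldots,\beta_T$, we have $e_t=x_t^\top\beta_t$ almost surely.

The vectors $\beta_t$ need not be related, and the features need no moment or eigenvalue conditions. Section 5 removes linearity. Unless stated otherwise, constants $c,C$ depend only on $\eta,\eta_0$. We assume the usual measurability of suprema.

### 2.2 Existing Methods

Inverse propensity weighting averages
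$$\frac{\mathbf 1\{D=\tau\}\,Y}{e_\tau\prod_{t<\tau}(1-e_t)},$$
whose variance can be of order $T$. The advantage doubly robust estimator of Nie et al. adds outcome regressions, but still divides residuals by $e_t$. Spreading the start date uniformly over a grace period reduces the variance, and again requires $1/e_D$.

Under our assumptions this quantity cannot be estimated. Changing $Te_t$ from $\eta$ to $\eta_0$ at one date moves the law of the sample by at most $n/T$ in total variation. Nor is there a uniformly consistent estimate of $\mu_t$, which may be an arbitrary function of a continuous baseline covariate.

### 2.3 Policy Learning by Hazard Acceleration

We start from a decomposition that holds for arbitrary weights. Fix $\tau$. Let $b_t$ and $w_t$ be bounded functions of $S_{1:t}$, with $b_t=0$ for $t<\tau$ and $b_{T+1}=1$. Define
$$\Gamma=Y\,b_D\prod_{t<D}w_t,\qquad M_t=\prod_{s<t}(1-e_s)w_s,\qquad \Delta_t=e_tb_t+(1-e_t)w_t-1.$$
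Here $M_t$ is the weighted mass still waiting at date $t$, and $\Delta_t$ is the fraction of mass that the weights create or destroy at that date.

**Lemma 1.** *Let $Q_t=\mathbb E_0[\mu_{\max(\tau,t)}\mid S_{1:t}]\in[0,1]$. Under Assumption 1,*
$$\mathbb E[\Gamma]-V(\tau)=\sum_{t=1}^T\mathbb E_0[M_tQ_t\Delta_t]-\sum_{t=1}^T\mathbb E_0[\mathbf 1\{t\ge\tau\}M_{t+1}\delta_t].\tag{2}$$

*Proof.* Since $\mu_t=Q_t$ whenever $b_t\neq0$,
$$\mathbb E[\Gamma]=\sum_{t\le T}\mathbb E_0[M_te_tb_tQ_t]+\mathbb E_0[M_{T+1}Q_{T+1}].$$
Also $V(\tau)=\mathbb E_0[M_1Q_1]$. Write $M_{T+1}Q_{T+1}-M_1Q_1$ as a telescoping sum. The claim follows because $M_{t+1}$ is a function of $S_{1:t}$ and $\mathbb E_0[Q_{t+1}\mid S_{1:t}]=Q_t-\mathbf 1\{t\ge\tau\}\delta_t$. ∎

Suppose first that the propensities are known. For $1\le\kappa\le T$, take
$$\theta_t=\kappa\mathbf 1\{t\ge\tau\},\qquad b_t=\theta_t,\qquad w_t=\frac{1-\theta_te_t}{1-e_t}\qquad(t\le T).\tag{3}$$
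These weights switch treatment off before $\tau$ and multiply its natural hazard by $\kappa$ afterwards. Then $\Delta_t=0$, the bias in (2) is at most $L/(\eta\kappa)$, and the variance is $O(\kappa)$. The factor $1/e_D$ has disappeared.

With unknown propensities, (2) shows that $\Delta_t$ need not be small. It is enough that its mean be close to zero given the training data from earlier dates, since the first sum is then close to a martingale. Least squares provides this even at dates where nobody is treated.

> **Algorithm 1: Hazard acceleration.** Set $\kappa=T_\varepsilon$, $\ell=\eta/(2\kappa)$ and $\alpha=\varepsilon/(100L)$.
>
> 1. **Candidates.** Set aside $m$ subjects. Choose a maximal set $\hat\Pi\subseteq\Pi$ in which any two policies differ by more than $2\alpha T$ on the path of some never-treated subject in this sample.
> 2. **Nuisance fits.** Take $2J$ folds, each made of two halves of $N$ subjects. Put $z_{it}=\mathbf 1\{D_i\ge t\}x_t(S^{(i)}_{1:t})$. Let $H_t^{j,1},H_t^{j,2}$ be the sums of $z_{it}z_{it}^\top$ over the halves of fold $j$, and let $H_t^j$ be their total. Call a history *usable* at $t$ if, for every $j$, at least one half satisfies $x_tx_t^\top\preceq\ell H_t^{j,\cdot}$. With $+$ denoting the pseudoinverse, set
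> $$\hat e_t^{\,j}=\mathbf 1\{\text{usable}\}\,x_t^\top(H_t^j)^+\sum_{i\in\text{fold }j}z_{it}\mathbf 1\{D_i=t\}.$$
> 3. **Scores.** For $\tau\in\hat\Pi$ and $t\le T$, put $\theta_t=\kappa\mathbf 1\{t\ge\tau,\ \text{usable}\}$ and
> $$b_t=\theta_t\sum_{j=0}^{J-1}\prod_{i=1}^{j}(1-\theta_t\hat e_t^{\,i}),\qquad w_t=u_t\prod_{i=1}^J(1-\theta_t\hat e_t^{\,i}),\qquad u_t=\sum_{j=0}^J\prod_{i=1}^j\hat e_t^{\,J+i}.$$
> Let $\hat V(\tau)$ be the average of $\Gamma$ over $N$ further subjects.
> 4. **Selection.** Repeat Steps 2 and 3 on $\lceil C\log(8|\hat\Pi|/\varepsilon)\rceil$ disjoint samples. Return the candidate with the largest median estimate.

The series $u_t$ estimates $1/(1-e_t)$. The $J$ factors in $w_t$ amount to offering treatment $J$ times per date, which makes the delay negligible when $\kappa=T$. The fits in Step 2 do not depend on the policy, so they are universal in the sense of Nie et al.

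## 3 Related Work

The closest work is Nie et al. (2021), whose overlap scaling and local advantages we adopt. Their decomposition, like Lemma 1, descends from Kakade (2003) and Murphy (2005). Sakaguchi (2024) obtains root-$n$ regret by doubly robust backward induction over a fixed number of stages. Both papers require convergent nuisance estimates. Goel, Dann and Brunskill (2017) obtain logarithmic horizon dependence when each trajectory reveals the return of every stopping date, so that no confounding arises.

Several of our ingredients are known. Grace periods are common in epidemiology (Cain et al., 2010). Their bias–variance trade-off parallels smoothing for continuous doses (Kallus and Zhou, 2018; Krishnamurthy et al., 2020). Interventions on treatment intensities or odds appear in Røysland (2011) and Kennedy (2019). Date-by-date least squares is the estimator of Aalen (1989), which Satten, Datta and Robins (2001) and Ryalen, Stensrud and Røysland (2019) used to build weights. We show that acceleration by a growing factor makes deterministic stopping rules learnable at a near-minimax sample size, uniformly in $T$ and without design conditions.

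In single-decision problems, product-rate conditions have been weakened through higher-order corrections (Robins et al., 2008) and through the structure of a learnable nuisance class (Gu et al., 2026). In our setting the number of nuisance functions can exceed the sample size by any factor. The proof of Theorem 7 uses the multiaccuracy boosting of Hébert-Johnson et al. (2018), which Kim et al. (2022) proposed as a substitute for propensity weighting. The proof of Theorem 5(b) uses moment matching, as Zeng et al. (2024) do for discrete confounders.

## 4 Regret Bounds

We measure a policy class by the number of independent early-or-late decisions that it can make.

**Definition 1.** For $\gamma\ge0$, the *timing dimension* $d(\gamma)$ is the largest number of pairs $(\omega_i,t_i)$ of paths and dates with the following property. For every subset $I$ of indices, some $\tau\in\Pi$ has $\tau(\omega_i)\le t_i$ for $i\in I$ and $\tau(\omega_i)>t_i+\gamma$ for $i\notin I$.

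This is a version of the fat-shattering dimension. Recall that $\operatorname{fat}_\gamma(\mathcal F)$ is the largest number of points $z_i$, with levels $r_i$, on which $\mathcal F$ realizes every pattern of the alternatives $f(z_i)\ge r_i+\gamma$ and $f(z_i)\le r_i-\gamma$.

**Example.** Rules that start treatment once any of $p$ markers exceeds its cutoff have $d(0)\le p$ for every $T$. Indeed, $\{\tau>t\}$ is an orthant condition on the running maxima. Linear threshold rules with $p$ parameters have $d(0)=O(p\log T)$, by Sauer's lemma applied to the $dT$ feature vectors on $d$ paths.

Write
$$d_\varepsilon=d\big(\varepsilon T/(400L)\big),\qquad \mathcal L=\log\big(2kL(1+d_\varepsilon)/\varepsilon\big).$$
We first treat one policy and then the candidate set. The proofs are in the Appendix.

**Lemma 2.** *Under Assumptions 1–4, there are constants $C_1,C_2$ such that, if $J=\lceil C_1\log(2/\varepsilon)\rceil$ and $N=\lceil C_2T_\varepsilon(1+kL\varepsilon)\mathcal L^4/\varepsilon^2\rceil$, every fixed policy satisfies $\mathbb P[|\hat V(\tau)-V(\tau)|>\varepsilon/8]\le1/4$.*

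**Lemma 3.** *Under Assumptions 1–3, let $m=\lceil C_3(1+d_\varepsilon)\mathcal L^2/\alpha\rceil$ for a sufficiently large constant $C_3$. Then $\log|\hat\Pi|\le C(1+d_\varepsilon)\mathcal L^2$. With probability at least $1-\varepsilon/8$, we also have $\max_{\hat\Pi}V\ge\sup_\Pi V-\varepsilon/2$.*

**Theorem 4.** *Under Assumptions 1–4, Algorithm 1 achieves regret $\varepsilon$ with at most*
$$C\,\frac{T_\varepsilon(1+d_\varepsilon)}{\varepsilon^2}\,(1+kL\varepsilon)\,\mathcal L^7$$
*trajectories.*

Since $T_\varepsilon\le L/\varepsilon$, this bound can grow without limit in $T$ only through $L$, $k$ or the timing dimension. The next result shows that each of its main factors is needed.

**Theorem 5.** *Let $\varepsilon<1/32$.*

*(a) Fix any class $\Pi$ and any propensity functions satisfying Assumption 2, and reveal them to the learner. Achieving regret $\varepsilon$ under Assumptions 1–3 requires*
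$$n\ge c\,T_\varepsilon\,d(32\varepsilon T/L)/\varepsilon^2.$$

*(b) Let $k\ge2$ and $n_0=kLT_\varepsilon/\varepsilon$, and suppose $\varepsilon\le e^{-C\sqrt{\log n_0}}$. There are a class of two policies and a feature map for which achieving regret $\varepsilon$ under Assumptions 1–4 requires $n\ge n_0e^{-C\sqrt{\log n_0}}$.*

Solving the bounds of Theorems 4 and 5(a) for $\varepsilon$ gives the following rates.

**Corollary 6.** *Suppose Assumptions 1–4 hold with $k$ and $L$ fixed, and that the features include a constant. Fix $\gamma_0>0$. For large $n$, the minimax regret has the following order, up to powers of $\log n$ and uniformly in $T$.*

*(i) It is $\min\{\sqrt{T/n},\,n^{-1/3}\}$ if $d(0)$ is bounded and $d(\gamma_0T)\ge1$.*

*(ii) It is $n^{-1/(3+p)}$ if $d(\gamma T)\asymp\gamma^{-p}$ for $1/T\le\gamma\le\gamma_0$ and $T\ge n^{1/(3+p)}$.*

These results separate two regimes. With unrestricted local advantages ($L=T$), unknown date-specific propensities can raise the required sample size from order $T/\varepsilon^2$ to nearly $kT^2/\varepsilon$. With $L$ and $k$ fixed, they cost at most logarithmic factors. For a class as in (i), the regret then stops growing once $T$ exceeds $n^{1/3}$.

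We do not claim that the product of $k$ and $d_\varepsilon$ in Theorem 4 is optimal when both are large. We also make no claim about the computational cost of Step 1.

**Remark.** Suppose $Te_t=\exp(\beta_t^\top Z_t)$, with $Z_t$ and $\beta_t$ in fixed bounded subsets of $\mathbb R^q$. Taylor polynomials of degree $O(\log n)$ approximate $Te_t$ to within $n^{-2}$. This changes the law of the sample by at most $1/n$ in total variation and leaves $V$ unchanged. Theorem 4 thus applies with $k=O(\log^qn)$ and slightly wider overlap constants, even if the coefficients change arbitrarily between dates.

## 5 Learning with General Propensity Classes

We now drop linearity. Write $S_t=(X_t,Z_t)$, where the covariate $Z_t$ may summarize the entire history.

**Assumption 4b.** For a known class $\Lambda$ of functions with values in $[\eta,\eta_0]$, we have $e_t=\lambda_t(Z_t)/T$, where $\lambda_1,\ldots,\lambda_T\in\Lambda$ are unknown and unrelated.

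**Theorem 7.** *Under Assumptions 1–3 and 4b, there is a constant $C$ such that, with $\xi=(\varepsilon/(2L))^C$, some learner achieves regret $\varepsilon$ with at most*
$$(2L/\varepsilon)^C\,(1+d_\varepsilon)\log^2(2+d_\varepsilon)\,\big(1+\operatorname{fat}_\xi(\Lambda)\big)$$
*trajectories.*

The exponent is not optimized. The learner expands the weights (3) in powers of the cumulative hazard. It then replaces one hazard factor at a time by an observed treatment event. Both dimensions in the bound must be finite for any method to succeed.

**Theorem 8.** *Fix $L\ge1$ and $\Lambda$. For each $T\ge\max(2,L)$, let $\Pi_T$ be a class of policies that depend only on $X_{1:T}$, with timing dimension $d_T$. Assume the classes are nontrivial: for some $\gamma_0>0$, $d_T(\gamma_0T)\ge1$ for infinitely many $T$. Let the model contain all laws that satisfy Assumptions 1–3 and 4b. Then the following are equivalent.*

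*(i) For every $\varepsilon>0$, regret $\varepsilon$ is achievable with a sample size that does not depend on $T$.*

*(ii) For every $\gamma>0$, both $\sup_Td_T(\gamma T)$ and $\operatorname{fat}_\gamma(\Lambda)$ are finite.*

## Appendix: Proofs

### Proof of Lemma 2

Note that $1\le L\le\kappa\le T$. Let $\mathcal G_t$ be generated by the data in the nuisance folds up to, but excluding, the decisions at date $t$. We write $\mathbf E$ for expectation over these folds, while $\mathbb E_0$ integrates over an independent untreated path. For a fixed path, usability, $\theta_t$ and $M_t$ are $\mathcal G_t$-measurable. We apply (2) conditionally on the folds.

**Step 1: moments of the weights.** Given $\mathcal G_t$, the indicators $\mathbf 1\{D_i=t\}$ are independent with means $z_{it}^\top\beta_t\le1/T$. A usable $x_t$ lies in the range of $H^j_t$ and satisfies $x_t^\top(H_t^j)^+x_t\le\ell$. For a usable history, the $\hat e_t^{\,j}$ are therefore conditionally independent, with mean $e_t$ and variance at most $\ell/T$. Since $\theta_te_t\le1$,
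$$\mathbf E[(1-\theta_t\hat e_t^{\,j})^2\mid\mathcal G_t]\le1-\frac{\eta\theta_t}{2T},\qquad \mathbf E[(\hat e_t^{\,j})^2\mid\mathcal G_t]\le\frac1T.\tag{4}$$

The variable $u_t$ is obtained from $1$ by iterating $u\mapsto1+\hat eu$ with independent $\hat e$. This map preserves the conditional bounds $0\le\mathbf Eu\le2$ and $\mathbf Eu^2\le1+10/T$. For an unusable history, $w_t=1$ and $b_t=0$.

Put $\chi=\eta J\kappa/(4T)$. For $p=2$, and then for $p=1$ by Jensen's inequality,
$$\mathbf E[|M_{t+1}|^p\mid\mathcal G_t]\le|M_t|^p\exp\big(10/T-\chi\mathbf 1\{\theta_t>0\}\big).$$
Thus $e^{-10(t-1)/T}|M_t|^p$ is a supermartingale. Summing its expected decrements gives $\sum_t\mathbf E[|M_t|^p\mathbf 1\{\theta_t>0\}]\le e^{10}/(1-e^{-\chi})$. Because $1/(1-e^{-\chi})\le1+1/\chi\le CT/\kappa$, every path satisfies
$$\mathbf EM_t^2\le C,\qquad \frac1T\sum_t\mathbf E[M_t^2(1+\theta_t^2)]\le C\kappa,\qquad\sum_t\mathbf E[|M_{t+1}|\mathbf 1\{\theta_t>0\}]\le\frac{C}{e^\chi-1}.\tag{5}$$

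**Step 2: unusable histories.** Let $H$ be the Gram matrix of one half at date $t$, and let $q_t(x)=\mathbb P[xx^\top\not\preceq\ell H]$. Add the vector $z$ of one more independent subject. The $N+1$ leverage scores are exchangeable and sum to at most $k$. If $zz^\top\not\preceq\ell H$, the leverage of $z$ exceeds $\ell/(1+\ell)\ge\ell/2$. This event thus has probability at most $2k/(N\ell)$.

Every path remains untreated with probability at least $1/4$, so $\mathbb E_0q_t(x_t)\le Ck\kappa/N$. A fixed history is unusable only if both halves of some fold fail, which has probability at most $2Jq_t(x_t)^2$. Cauchy–Schwarz, applied for each path, and (5) now give
$$\mathbb E_0\mathbf E[|M_t|\mathbf 1\{\text{unusable}\}]\le C\sqrt J\,k\kappa/N.$$
On unusable histories, $|\Delta_t|\le1/T$ and $|M_{t+1}|\le|M_t|$. Their total contribution to (2) therefore has expected absolute value at most $C\sqrt J\,Lk\kappa/N$.

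**Step 3: delay and truncation.** By (5), usable histories contribute at most $CL/\{T(e^\chi-1)\}$ to the second sum in (2), in expected absolute value. This is at most $C\varepsilon/J$ if $\kappa=L/\varepsilon$. It is at most $C/(e^{\eta J/4}-1)$ if $\kappa=T$.

On usable histories, independence and summation of the geometric series give
$$\mathbf E[\Delta_t\mid\mathcal G_t]=-e_t^{J+1}(1-\theta_te_t)^J.$$
These conditional means contribute at most $C2^{-J}$ to the first sum. For large $C_1$ and then large $C_2$, all terms in Steps 2 and 3 together have expected absolute value at most $\varepsilon/1000$.

**Step 4: a Gram matrix comparison.** We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $k\times k$ matrices have sum $W$, and each is at most $\mathbf EW/r$. Then $W\succeq\mathbf EW/2$ with probability at least $1-ke^{-r/8}$.

Take $r=\lceil8\log(4JkN)\rceil$ and condition on $H'=H_t^{j,1}$. Let $\mathcal X=\{x:xx^\top\preceq\ell H'\}$. Apply the bound to $r$ deterministic copies of $H'$, together with the matrices $z_{it}z_{it}^\top\mathbf 1\{z_{it}\in\mathcal X\}$ from the second half. Except with probability $ke^{-r/8}$,
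$$rH_t^j\succeq (N/8)\,\mathbb E_0[x_tx_t^\top\mathbf 1\{x_t\in\mathcal X\}].$$

Exchange the halves and take a union bound over folds. On an event $\mathcal E_t\in\mathcal G_t$ of probability at least $1-1/N$,
$$\mathbb E_0[x_tx_t^\top\mathbf 1\{\text{usable}\}]\preceq a_tH_t^j\quad\text{for all }j,\tag{6}$$
with $a_t=16r/N$. Off $\mathcal E_t$, (6) still holds with $a_t=\ell$, by the definition of usability. We take no union bound over dates.

**Step 5: the martingale.** The remaining part of (2) is the sum of the martingale differences
$$\zeta_t=\mathbb E_0\big[M_tQ_t(\Delta_t-\mathbf E[\Delta_t\mid\mathcal G_t])\big].$$
The variable $\Delta_t$ is affine in each $\hat e_t^{\,j}$. Given $\mathcal G_t$, its slope $\partial_j$ depends only on the other folds. By (4), the moment bound on $u_t$, and $\theta_te_t\le1$, we have $\mathbf E[\partial_j^2\mid\mathcal G_t]\le CJ^2(1+\theta_t^2)$.

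Fix the other folds, and put $f=M_tQ_t\partial_j\mathbf 1\{\text{usable}\}$ and $v=\mathbb E_0[fx_t]$. The variance of $\zeta_t$ due to fold $j$ is at most $v^\top(H_t^j)^+v/T$. By (6) and Cauchy–Schwarz, this is at most $a_t\mathbb E_0[f^2]/T$. The Efron–Stein inequality over the $2J$ folds yields
$$\sum_t\mathbf E[\zeta_t^2\mid\mathcal G_t]\le CJ^3\Big\{\frac r{NT}\sum_t\mathbb E_0[M_t^2(1+\theta_t^2)]+\kappa\max_t\mathbb E_0[M_t^2]\cdot\frac1T\sum_t\mathbf 1\{\mathcal E_t^c\}\Big\}.$$

Apply Markov's inequality to the two sums, and the maximal inequality to the supermartingale $e^{-10(t-1)/T}\mathbb E_0[M_t^2]$. With probability at least $0.99$, the right side is at most $v_*=CJ^3r\kappa/N$. Stop the martingale before its predictable variance exceeds $v_*$, and apply Chebyshev's inequality. This gives $|\sum_t\zeta_t|\le10\sqrt{v_*}$ with probability at least $0.98$.

**Step 6: sampling error.** By (4), $\mathbf E[b_t^2\mid\mathcal G_t]\le J^2\theta_t^2$. Hence the unconditional second moment of $\Gamma$ is at most
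$$4\sum_t\mathbb E_0\mathbf E[M_t^2e_tb_t^2]+4\,\mathbb E_0\mathbf E[M_{T+1}^2]\le CJ^2\kappa.$$
With probability at least $0.99$, $\hat V(\tau)$ is within $CJ\sqrt{\kappa/N}$ of its conditional mean. For large $C_2$, the errors in Steps 5 and 6 are each at most $\varepsilon/40$. By Markov's inequality, the terms in Steps 2 and 3 total at most $\varepsilon/20$ with probability at least $0.98$. The lemma follows. ∎

### Proof of Lemma 3

Consider the observable functions $f_\tau=\mathbf 1\{D=T+1\}(\tau-1)/T$. Their fat-shattering dimension at scale $\alpha/4$ is at most $d(\alpha T/4)=d_\varepsilon$. On any $2m$ observations they therefore have a sup-norm $\alpha$-cover of size at most $\mathcal N$, where
$$\log\mathcal N\le C(1+d_\varepsilon)\log^2(4m/\alpha)$$
(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). In particular, $|\hat\Pi|\le\mathcal N$.

Fix $\tau^*$ with value within $\varepsilon/4$ of the supremum, and write $f^*=f_{\tau^*}$. Call $f_\tau$ *bad* if it is within $2\alpha$ of $f^*$ on the sample, but $\mathbb P[|f_\tau-f^*|>5\alpha]>\alpha$.

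Suppose a bad function exists. With probability at least $1/2$, it differs from $f^*$ by more than $5\alpha$ at $\alpha m/2$ or more points of an independent second sample of size $m$. Some cover element is then within $3\alpha$ of $f^*$ on the first sample, and farther than $4\alpha$ at those points. Under random swaps between the two samples, this has probability at most $2^{-\alpha m/2}$ for each cover element. A bad function thus exists with probability at most $2\mathcal N2^{-\alpha m/2}\le\varepsilon/8$.

By maximality, some $\tau\in\hat\Pi$ has $f_\tau$ within $2\alpha$ of $f^*$ on the sample. If it is not bad, then
$$\mathbb E_0|\tau-\tau^*|/T\le4\,\mathbb E|f_\tau-f^*|\le24\alpha.$$
By (1), it loses at most $24L\alpha\le\varepsilon/4$ relative to $\tau^*$. ∎

### Proof of Theorem 4

Condition on $\hat\Pi$. By Lemma 2, Hoeffding's inequality and a union bound, all medians are within $\varepsilon/8$ of their targets with probability at least $1-\varepsilon/8$. With Lemma 3, the regret is at most $3\varepsilon/4$ outside an event of probability $\varepsilon/4$. It is always at most one. The algorithm uses $m+(4J+1)N\lceil C\log(8|\hat\Pi|/\varepsilon)\rceil$ subjects, which is within the stated bound because $L\le T_\varepsilon$. ∎

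### Proof of Theorem 5

For an integer $h\ge1$, write $\phi(v)=(1-|v|/h)_+$. Outcomes are Bernoulli throughout.

**(a)** Put $a=8\varepsilon$ and $h=\lceil2aT/L\rceil$. Take $d\ge1$ pairs $(\omega_i,t_i)$ as in Definition 1 at scale $4aT/L\ge2h-2$. For each $\sigma\in\{0,1\}^d$, choose $\tau_\sigma\in\Pi$ with $\tau_\sigma(\omega_i)\le t_i$ if $\sigma_i=1$, and $\tau_\sigma(\omega_i)\ge t_i+2h-1$ otherwise.

Let the untreated path be $\omega_I$, with $I$ uniform. Set $\mu_t=\mathbb E_0[y_t(I)\mid S_{1:t}]$, where
$$y_t(i)=\tfrac12+a\sigma_i\,\phi\big(t-\tau_\sigma(\omega_i)\big)+\tfrac a2\min\{1,(t-t_i-h+1)_+/h\}.$$
Then $\mu_t\in[1/2,3/4]$ and $|\delta_t|\le3a/(2h)\le L/T$. Every stopping time has value $d^{-1}\sum_iy_{\tau(\omega_i)}(i)$.

The policy $\tau_\sigma$ maximizes every summand. Define $\hat\sigma_i=\mathbf 1\{\hat\tau(\omega_i)<t_i+h\}$. Each index with $\hat\sigma_i\ne\sigma_i$ costs at least $a/(2d)$. Regret $\varepsilon$ therefore forces an expected error fraction of at most $1/4$. For uniform $\sigma$, Fano's inequality applied to each bit shows that the mutual information between $\sigma$ and the data is at least $cd$.

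Now compare the law for $\sigma$ with the law for $\sigma=0$. They differ only through the term containing $\phi$, which vanishes at $T+1$. Each earlier date has conditional probability at most $1/T$. By Jensen's inequality, the Kullback–Leibler divergence between the samples is at most $Cna^2h/T\le Cn\varepsilon^2/T_\varepsilon$. This also bounds the mutual information, which proves (a).

**(b)** *The prior.* Put $j=\lceil\sqrt{\log n_0}\rceil$ and $g=(\eta_0-\eta)/j$. For $i=0,\ldots,j$, let $(\lambda,u)=(\eta+ig,(-1)^i)$ with probability proportional to $\binom ji/(\eta+ig)$. The formulas for $j$th finite differences give
$$\mathbb E[u\lambda^r]=0\quad(1\le r\le j),\qquad \rho:=\mathbb E[u]=\frac{j!\,g^j\big/\prod_i(\eta+ig)}{\sum_i\binom ji/(\eta+ig)}\ge e^{-Cj}.\tag{7}$$
Set $\varepsilon'=8\varepsilon/\rho$, $a=\max\{\varepsilon',L/(4T)\}$ and $h=\lceil aT/L\rceil$. The condition on $\varepsilon$ ensures $a\le1/4$. Also $h\le5aT/L$ and $(h-1)/T\le\varepsilon'$.

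*The model.* A subject's state is a fixed pair $(\nu,y)$ of a scheduled date and a type in $\{0,\ldots,k-1\}$. The two policies start at $\nu$ or never start. The features are $1$ and $\mathbf 1\{y=y',|t-\nu|<h\}$ for $1\le y'<k$.

Form $\lfloor T/(2h-1)\rfloor$ disjoint blocks of $2h-1$ dates. A *cell* is a block center together with a nonzero type. The number of cells is $K\asymp kL/a$, and $K\le4n_0$. If $K<40/\rho^2$, then $kL\le C/\rho^2$, and (b) follows from (a) with constant propensities. Assume henceforth that $K\ge40/\rho^2$.

Spread a fraction $\varepsilon'/a$ of the population evenly over the cells. Give everyone else type $0$ and $\mu_t=1/2$. Draw a uniform sign $s$, and an independent pair $(\lambda,u)$ for each cell. Members of a cell have $\mu_t=1/2+sua\,\phi(t-\nu)$, and propensity $\lambda/T$ during their block. All other propensities equal $\eta/T$. Assumptions 1–4 hold, because each date belongs to at most one block.

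The two policy values differ by $s\varepsilon'\bar u$, where $\bar u$ averages $u$ over cells. By Chebyshev's inequality, $\bar u\ge\rho/2$ with probability at least $0.9$.

*Indistinguishability.* Generate decisions within a block in two stages. Each subject and date is an *opportunity* with probability $1/T$. At an opportunity, an untreated subject starts with probability $\lambda$. Reveal the cell memberships and all opportunities.

If a cell has at most $j$ opportunities, its likelihood has the form $P_1(\lambda)+suP_2(\lambda)$, for polynomials of degree at most $j$. Here $P_2(0)=0$, because $u$ enters only if someone starts during the block. By (7), the averaged likelihood does not depend on $s$.

The number $O$ of opportunities in a cell has mean
$$\bar O=\frac{n\varepsilon'(2h-1)}{aKT}\le\frac{Cn}{\rho^2n_0}.$$
Count ordered $r$-tuples of distinct opportunities according to whether each uses a new subject or an earlier one. This gives
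$$\mathbb E\binom Or\le\frac{(\bar O+2r(h-1)/T)^r}{r!}\le\{e(\bar O+2\varepsilon')\}^r.$$
The total variation distance between the data laws for the two signs is therefore at most $4n_0\{e(\bar O+2\varepsilon')\}^{j+1}$.

For large $C$, this is at most $0.1$ whenever $n<n_0e^{-C\sqrt{\log n_0}}$. The learner's choice then disagrees with $s$ with probability at least $0.45$. Its average regret is at least $0.35\,\varepsilon'\rho/2>\varepsilon$. ∎

### Proof of Theorem 7

By Lemma 3 with $k=1$ and the median argument above, it suffices to estimate one $V(\tau)$ to within $\varepsilon/8$ with probability at least $3/4$. Below, $\mathrm{poly}$ denotes a quantity bounded by a constant power of $2L/\varepsilon$.

Let $\mathfrak R_m$ be the worst-case Rademacher complexity of $\Lambda\cup-\Lambda$ on $m$ points. Mendelson and Vershynin (2003) bound the $L_2$ covering numbers of $\Lambda$ at scale $\zeta$ by $(2/\zeta)^{C\operatorname{fat}_{c\zeta}(\Lambda)}$. Hence
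$$\mathfrak R_m\le\zeta+C\sqrt{(1+\operatorname{fat}_{c\zeta}(\Lambda))\log(2/\zeta)/m}.\tag{8}$$
We can thus make $\mathfrak R_m$ smaller than any prescribed $1/\mathrm{poly}$ within the stated sample size. We treat large and small $T$ separately.

**Large $T$: an expansion.** Suppose $T\ge T_0$, where $T_0=\mathrm{poly}$ is sufficiently large. Use (3) with $\kappa=C_4L/\varepsilon$ for a large constant $C_4$. Set $h=\lceil T\log\kappa/(\eta\kappa)\rceil$ and
$$c_t=(1-\theta_t)\mathbf 1\{t\le\tau+h\},\qquad F_t=\sum_{s<t}c_se_s,\qquad U_0=Yb_D\mathbf 1\{D\le\tau+h\}.$$
Restricting the score to $D\le\tau+h$ removes weighted mass at most $1/\kappa$. On this event, $\sum_{t<D}\log w_t=F_D+O(\kappa^2/T)$. Lemma 1 gives
$$|V(\tau)-\mathbb E[U_0e^{F_D}]|\le C(L/\kappa+\kappa^2/T).$$

On every path, $\sum_t|c_t|/T\le A:=3+\eta^{-1}\log\kappa$, and $e^A=\mathrm{poly}$. Truncating the exponential at degree $\lceil CA\rceil$ costs at most $1/\kappa$. It remains to estimate $I_j(U_0)$ for $j\le\lceil CA\rceil$, where $I_j(U)=\mathbb E[UF_D^j/j!]$.

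**Removing one hazard factor.** Let $A_t=A-\sum_{s\le t}|c_s|/T$ and $B=\kappa^2e^A$. Call an observable $U$ *admissible* if $|U|\le B$ and if
$$g_t^*:=\mathbb E[U\mathbf 1\{D>t\}\mid S_{1:t},D\ge t]$$
satisfies $|g_t^*|\le\kappa e^{A_t}$ for all $t$. The variable $U_0$ is admissible.

Let $U$ be admissible and $j\ge1$. Put $f_t=c_t\lambda_t(Z_t)F_t^{j-1}/(j-1)!$, and write $\langle f,g\rangle_t=\mathbb E[fg\mathbf 1\{D\ge t\}]$. Taylor expansion of the increments of $F_t^j/j!$ gives
$$I_j(U)=\frac1T\sum_t\langle f_t,g_t^*\rangle_t+O(\mathrm{poly}/T).$$

Take any functions $g_t(S_{1:t})$ with $|g_t|\le\kappa e^{A_t}$, and define $U'=c_Dg_D$ if $D\le T$ and $U'=0$ otherwise. Conditioning on the history gives
$$I_{j-1}(U')=\frac1T\sum_t\langle f_t,g_t\rangle_t.$$
Moreover, $U'$ is admissible, because $\sum_{s>t}|c_s|e^{A_s}/T\le e^{A_t}$. We therefore only need to learn $g_t$ with $\langle f_t,g_t^*-g_t\rangle_t$ small.

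**Learning $g_t$.** Let $\mathcal F_t$ consist of the functions $\pm f_t$ as $(\lambda_1,\ldots,\lambda_t)$ ranges over $\Lambda^t$. They are bounded by $B$. The possible functions $F_t$ have Rademacher complexity at most $C\kappa\mathfrak R_m$, by subadditivity over dates, since each date carries a factor $1/T$. By contraction and polarization, $\mathcal F_t$ has complexity at most $\mathrm{poly}\cdot\mathfrak R_m$.

Start from $g^1=0$ and run $R$ rounds, each on $m$ fresh subjects. In round $r$, choose $f^r\in\mathcal F_t$ to maximize, within $R^{-1/2}$, the sample mean of
$$f\,\mathbf 1\{D\ge t\}\big(U\mathbf 1\{D>t\}-g^r\big).$$
Let $g^{r+1}$ be $g^r+f^r/\sqrt R$, clipped to $[-\kappa e^{A_t},\kappa e^{A_t}]$. Clipping cannot increase the distance to $g_t^*$, so
$$\|g^{r+1}-g_t^*\|_t^2\le\|g^r-g_t^*\|_t^2-2R^{-1/2}\langle f^r,g_t^*-g^r\rangle_t+B^2/R.$$
Sum over $r$, and let $g_t$ be the average of $g^1,\ldots,g^R$. Symmetrization and contraction in each round yield
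$$\mathbb E\sup_{f\in\mathcal F_t}\langle f,g_t^*-g_t\rangle_t\le\mathrm{poly}\cdot(R^{-1/2}+\mathfrak R_m).$$

The same subjects serve all dates, because we only average these expectations over $t$. Thus
$$\mathbb E|I_j(U)-I_{j-1}(U')|\le\mathrm{poly}\cdot(T^{-1}+R^{-1/2}+\mathfrak R_m).$$
Repeat on fresh data until the degree is zero, and estimate the final mean by a sample average. There are $O(A^2)$ steps in all, and their errors add. Taking $C_4$, $T_0$, $R$ and $m$ large enough, with (8), makes the expected error at most $\varepsilon/32$. Markov's inequality completes this case.

**Small $T$.** If $T<T_0$, regress $T\mathbf 1\{D=t\}$ on $Z_t$ over $\Lambda$ by least squares, among subjects with $D\ge t$. Symmetrization, contraction and overlap bound the expected value of $\mathbb E_0(\hat\lambda_t-\lambda_t)^2$ by $CT\mathfrak R_m$.

Use these estimates for inverse propensity weighting on $m$ fresh subjects. The conditional bias is at most $C\sum_t\mathbb E_0|\hat\lambda_t-\lambda_t|$, and the variance is at most $CT/m$. Since $T\le\mathrm{poly}$, (8) again gives the claim. ∎

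### Proof of Theorem 8

Theorem 7 shows that (ii) implies (i). Theorem 5(a), with $Z_t$ constant, shows that (i) requires $\sup_Td_T(\gamma T)<\infty$. Suppose finally that $\operatorname{fat}_\gamma(\Lambda)=\infty$. Fix $n$, choose $T\gg n^2$ with $d_T(\gamma_0T)\ge1$, and then let $K\to\infty$. Constants may now depend on $\gamma$ and $\gamma_0$.

**Propensities.** Take $\gamma$-shattered points $z_1,\ldots,z_K$ with levels $r_i$. For every vector $v$,
$$\sup_{\lambda\in\Lambda}\sum_iv_i(\lambda(z_i)-r_i)\ge\gamma\|v\|_1,$$
and the $2^K$ shattering functions suffice for this inequality. By separation, for each $\sigma\in\{\pm1\}^K$ there is a mixture of these functions with mean $r_i+\gamma\sigma_i$ at every $z_i$.

Draw $\sigma$ uniformly. Then draw the $\lambda_t$ independently from the corresponding mixture. Each subject has a time-constant $Z$, uniform on the $z_i$.

At any date, the joint law of the $n$ decisions agrees to first order with the law under constant propensities $(r_i+\gamma\sigma_i)/T$. The two laws differ by $O(n^2/T^2)$ in total variation. We may therefore analyze the constant propensities, at a total cost of $O(n^2/T)$.

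**Outcomes.** Let $X_{1:T}$ be a fixed path on which two policies start at dates $t_1$ and $t_2>t_1+\gamma_0T$. Let $p_{it}^{\pm}$ be the probability of $D=t$ under the propensity $(r_i\pm\gamma)/T$. Draw a uniform sign $s$, and give subjects with $Z=z_i$ Bernoulli outcomes with
$$\mu_t=\frac12+s\,a\,\psi(t)\,\sigma_i\,\frac{p_{it}^{-\sigma_i}}{p_{it}^++p_{it}^-},\qquad\psi(t)=\Big(1-\frac{|t-t_1|}{\gamma_0T}\Big)_+.$$
The fraction changes by $O(1/T)$ between consecutive dates up to $T$, and $\psi(T+1)=0$. Assumption 3 therefore holds for a small constant $a>0$.

**Regret.** After averaging over $\sigma_i$, a single subject's outcome is a fair coin given $(Z,D)$. With probability tending to one, all subjects have different values of $Z$. The data laws for the two signs $s$ thus have total variation distance $o(1)$.

For $t\le T$, the logarithmic derivative of $\lambda(1-\lambda/T)^{t-1}$ is at least $1/\eta_0-1>0$. Hence $p_{it}^+/p_{it}^-\ge1+c$. As $K\to\infty$, the value of starting at $t$ is
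$$\tfrac12-s\,a\,\psi(t)\,v_t+o_P(1),\qquad v_t=\frac1K\sum_i\frac{p_{it}^+-p_{it}^-}{2(p_{it}^++p_{it}^-)},$$
uniformly in $t$, with $v_{t_1}\ge c$.

Every learner therefore has average value $1/2+o(1)$. Choosing $t_1$ when $s=-1$ and $t_2$ when $s=1$ has average value at least $1/2+ac/2-o(1)$. The regret is bounded away from zero by a constant independent of $n$, which contradicts (i). ∎
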